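# A Short Proof of the Performance Guarantee for Modified Group Generalized Binary Search

Claude

*Autonomous unpublished manuscript*

## Abstract

Modified Group Generalized Binary Search is a greedy algorithm, due to Bellala and Scott, that determines the group of an unknown object from binary queries. They stated that its expected cost is within a factor $2\ln\frac{1}{\sqrt3\,\pi_{\min}}+1$ of optimal, where $\pi_{\min}$ is the least prior probability. Their derivation relies on a general theorem on adaptive submodular cover that was later disproved. We give a short, self-contained proof from two algebraic identities and one integral. It covers all positive priors and all positive query costs, and it improves $\sqrt3$ to $2$.

## 1 Introduction

A physician ordering tests and a learner requesting labels face the same task: to find out enough about an unknown object while asking little. In the usual model, the object is drawn from a finite set according to a known prior, and each query reveals whether it belongs to a given subset. A strategy is a binary decision tree, and finding one of least expected depth is NP-hard [1]. A standard remedy is generalized binary search (GBS), which always asks the query that splits the remaining probability most evenly [2, 3].

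Often the objects fall into groups, such as diseases with a common treatment, and only the group matters. GBS can then be wasteful, and other greedy rules were developed in [4, 5]. Bellala and Scott [6] introduced the rule studied here, Modified Group GBS (Modified GGBS), with the approximation factor $2\ln\frac{1}{\sqrt3\,\pi_{\min}}+1$; see also [7, Theorem 5]. They verify two properties of a utility function through chains of polynomial inequalities, and then invoke a covering theorem of Golovin and Krause [8].

Nan and Saligrama [9] found an error in the proof of that covering theorem, and Harris and Nagarajan [10] gave a counterexample to its statement. The later bounds of Esfandiari et al. [11] and Al-Thani et al. [12] lose, respectively, a term depending on the number of queries and a factor of four. The constant claimed in [8] has been restored when the responses are independent [13], which they need not be here. Szyfelbein [14] recently gave a simple analysis for identifying individual objects, but for a different algorithm. We know of no earlier complete proof of the guarantee in [6] with its stated constant.

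In this paper, we prove that guarantee directly, for positive priors and positive query costs, with the slightly smaller factor $2\ln\frac{1}{2\pi_{\min}}+1$. The proof invokes no outside result.

Several of its ingredients are known. Pricing each greedy step by its cost per unit of gain goes back to Chvátal [15] and Wolsey [16]. Adler and Heeringa [17] charge the cost of GBS to the nodes of an optimal tree, and stopping a greedy policy at a threshold is used in [11]. The closest result in form is that of Hellerstein and Kletenik [18]. For independent responses, they obtain the factor $1+\ln R$, where $R$ is the maximum ratio between the largest and the smallest nonzero expected gain of an item. We show that a bound of this form holds for Modified GGBS despite the dependence among responses, and that its nonzero gains lie between $\pi_{\min}^2$ and $1/4$.

### 1.1 Notation

An instance consists of a finite set $\Theta$ of objects, a partition of $\Theta$ into nonempty groups $\Theta^1,\dots,\Theta^K$, a prior $\pi$ on $\Theta$, and a family $Q$ of subsets of $\Theta$, called queries. We write $\pi(S)$ for the mass of $S\subseteq\Theta$, and $\pi_{\min}$ for the least mass of an object. A query *separates* two objects if it contains exactly one of them.

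We make three standing assumptions, which exclude only degenerate cases.

- Any two objects from different groups are separated by some query. Otherwise no strategy succeeds.
- $\pi_{\min}>0$. Otherwise the approximation factor is infinite.
- $K\ge2$. Otherwise no query is needed. In particular, $\pi_{\min}\le1/2$.

For a node $a$ of a decision tree, $\Theta_a$ is the set of objects that reach $a$. An internal node carries a query $q_a$, not asked earlier on its path, and its children receive $\Theta_a\setminus q_a$ and $\Theta_a\cap q_a$. A tree is *valid for $S$* if no leaf is reached by two objects of $S$ from different groups. If query $q$ costs $c(q)>0$, the expected cost of a tree $T$ is

$$c_{\rm avg}(T)=\sum_{a\text{ internal}}\pi(\Theta_a)\,c(q_a).$$

For unit costs this is the expected depth.

## 2 Modified GGBS

Given $S\subseteq\Theta$ and $q\in Q$, put

$$l=\pi(S\setminus q),\qquad r=\pi(S\cap q),\qquad l_k=\pi\big((S\setminus q)\cap\Theta^k\big),\qquad r_k=\pi(S\cap q\cap\Theta^k).$$

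The *gain* of $q$ on $S$ is

$$\Delta(S,q)=lr-\sum_{k=1}^K\frac{l_k+r_k}{l+r}\,l_kr_k, \tag{1}$$

with $\Delta(\emptyset,q)=0$. Modified GGBS grows a tree from the root. A node $a$ becomes a leaf when $\Theta_a$ lies in a single group. Otherwise it receives a query, not yet asked on its path, that maximizes $\Delta(\Theta_a,q)$. Ties are broken arbitrarily.

Let $\widehat T$ be the resulting tree, and let $T^*$ have the least expected cost among the trees valid for $\Theta$.

**Theorem 1.** *For every instance satisfying the assumptions of Section 1.1,*

$$c_{\rm avg}(\widehat T)\le\left(2\ln\frac{1}{2\pi_{\min}}+1\right)c_{\rm avg}(T^*). \tag{2}$$

*This holds for unit costs, and for arbitrary positive costs with the rule of Section 2.1.*

*Proof.* See Appendix B. □

Since $2>\sqrt3$, this implies Theorem 1 of [6].

### 2.1 Unequal Query Costs

With general costs, the algorithm of [6] maximizes $\Delta(\Theta_a,q)/c(q)$ in place of $\Delta(\Theta_a,q)$, and is otherwise unchanged. Unit costs are a special case, so Appendix B treats only the general rule.

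## 3 Conclusions

For positive priors and costs, the guarantee stated for Modified GGBS is correct, and it can be proved without a general covering theorem. Three facts about the gain suffice: it is monotone in the set of remaining objects, its nonzero values lie in $[\pi_{\min}^2,1/4]$, and its mass-weighted sum is the same in every valid tree. We have not determined whether the coefficient 2 of the logarithm is necessary.

## Appendix A. Short Review of the Earlier Argument

This appendix is for comparison only; Appendix B does not depend on it.

The argument in [6] assigns the utility $f=1-\pi(S)^2+\pi(S\cap\Theta^k)^2$ when $S$ is the remaining set and the true object is in group $k$. It has three parts, which compare with our proof as follows.

1. **Adaptive submodularity of $f$.** This is the monotonicity in our Lemma 1(i). Our expansion (6) is also the first step taken in [6], in their equation (8a). We replace the subsequent chain of inequalities by the observation that each term is monotone.

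2. **Strong adaptive monotonicity of $f$.** We do not need this property. We use only the identity behind the computation of the expected gain in [6]. Our potential $\Phi(S)$ equals $\frac13\pi(S)\,\mathbb E[1-f\mid S]$.

3. **The covering theorem.** This asserts the factor $1+\ln(G/\eta)$ for a utility with those two properties, maximum value $G$, and no value strictly between $G-\eta$ and $G$. In the counterexample of [10], $G=\eta=1$ and the greedy policy is not optimal. We replace this theorem by the calculation (3)–(5).

The error found in [9] is that the *last* nodes before a given utility level is reached need not have disjoint object sets. We instead use the *first* nodes at which a given price is exceeded, and their object sets are always disjoint.

## Appendix B. Proof of Theorem 1

Define

$$\Phi(S)=\frac13\Big(\pi(S)^3-\sum_{k=1}^K\pi(S\cap\Theta^k)^3\Big).$$

We use two lemmas, proved below. Lemma 1 says that $\Delta(S,q)$ is nondecreasing in $S$, and is either zero or in $[\pi_{\min}^2,1/4]$. Lemma 2 says that the mass-weighted gains in any tree valid for $S$ sum to $\Phi(S)$.

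Let $a$ range over the internal nodes of $\widehat T$, and $b$ over those of $T^*$. Each $\Theta_a$ meets two groups. So by Lemma 1(ii), some query has positive gain on $\Theta_a$, while the queries already asked have gain zero. Hence the *price*

$$\lambda_a=\frac{c(q_a)}{\Delta(\Theta_a,q_a)}$$

is finite, and the greedy rule gives $\Delta(\Theta_a,q)\le c(q)/\lambda_a$ for every $q\in Q$. Writing $\lambda_a=\int_0^{\lambda_a}dt$, we get

$$c_{\rm avg}(\widehat T)=\int_0^\infty R(t)\,dt,\qquad\text{where}\quad R(t)=\sum_{a:\ \lambda_a>t}\pi(\Theta_a)\,\Delta(\Theta_a,q_a). \tag{3}$$

Fix $t>0$. Let $F$ be the set of nodes of price greater than $t$ that have no proper ancestor of price greater than $t$. The sets $\Theta_a$, $a\in F$, are disjoint, and every node counted in $R(t)$ lies in a subtree rooted in $F$. For each $a\in F$, apply Lemma 2 to $S=\Theta_a$ twice, first with the subtree of $\widehat T$ rooted at $a$ and then with $T^*$. As gains are nonnegative,

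$$R(t)\le\sum_{a\in F}\Phi(\Theta_a)=\sum_b\sum_{a\in F}\pi(\Theta_a\cap\Theta_b)\,\Delta(\Theta_a\cap\Theta_b,q_b). \tag{4}$$

For $a\in F$, Lemma 1(i) and the greedy rule give

$$\Delta(\Theta_a\cap\Theta_b,q_b)\le\Delta(\Theta_a,q_b)\le\frac{c(q_b)}{\lambda_a}<\frac{c(q_b)}{t}.$$

By Lemma 1(ii), the gain on the left is also at most $1/4$, and it vanishes when $c(q_b)/t<\pi_{\min}^2$. Moreover, $\sum_{a\in F}\pi(\Theta_a\cap\Theta_b)\le\pi(\Theta_b)$ by disjointness. Substituting these bounds into (4) and integrating,

$$c_{\rm avg}(\widehat T)\le\sum_b\pi(\Theta_b)\int_0^{c(q_b)/\pi_{\min}^2}\min\Big\{\frac14,\frac{c(q_b)}{t}\Big\}\,dt=\sum_b\pi(\Theta_b)\,c(q_b)\Big(1+\ln\frac{1}{4\pi_{\min}^2}\Big). \tag{5}$$

Here we split the integral at $t=4c(q_b)$, which is in range because $\pi_{\min}\le1/2$. The last expression is the right side of (2). □

**Lemma 1.** *Let $q\in Q$ and $S\subseteq\Theta$.*

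*(i) If $S'\subseteq S$, then $\Delta(S',q)\le\Delta(S,q)$.*

*(ii) If $q$ separates two objects of $S$ from different groups, then $\pi_{\min}^2\le\Delta(S,q)\le1/4$. Otherwise $\Delta(S,q)=0$.*

*Proof.* Let $s_k=\pi(S\setminus\Theta^k)$, so that $l+r=l_k+r_k+s_k$. Expanding $lr=\sum_{k,m}l_kr_m$ in (1) gives

$$\Delta(S,q)=\sum_{k\ne m}l_kr_m+\sum_k\frac{l_kr_ks_k}{l_k+r_k+s_k}, \tag{6}$$

where $0/0=0$. The function $xyz/(x+y+z)$ is zero if any argument is zero, and equals $\big(\frac1{xy}+\frac1{yz}+\frac1{zx}\big)^{-1}$ for positive arguments. It is therefore nondecreasing in each argument. Since every $l_k$, $r_k$ and $s_k$ is nondecreasing in $S$, (i) follows.

If $q$ separates two objects of $S$ from different groups, the first sum in (6) is at least $\pi_{\min}^2$, and (1) gives $\Delta(S,q)\le lr\le1/4$. If it separates no such pair, the first sum is zero. The second is zero too: if $l_kr_ks_k>0$, then $S$ contains an object outside group $k$ and objects of group $k$ on both sides of $q$, which gives such a pair. □

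**Lemma 2.** *If $T$ is valid for $S$, and $S_v$ is the set of objects of $S$ that reach node $v$ of $T$, then*

$$\sum_{v\text{ internal}}\pi(S_v)\,\Delta(S_v,q_v)=\Phi(S).$$

*Proof.* Apply $(x+y)^3-x^3-y^3=3xy(x+y)$ to $(l,r)$ and to each $(l_k,r_k)$. For every set $S$ and query $q$, this gives

$$\Phi(S)-\Phi(S\setminus q)-\Phi(S\cap q)=lr(l+r)-\sum_kl_kr_k(l_k+r_k)=\pi(S)\,\Delta(S,q).$$

Sum this identity, for $S_v$ and $q_v$, over the internal nodes $v$. The left side telescopes to $\Phi(S)-\sum_{v\text{ leaf}}\Phi(S_v)$. At each leaf, $S_v$ lies in a single group, so $\Phi(S_v)=0$. □
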